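# Limits of Combining the Ramp-Up and Ramp-Down Convex Hulls in Unit Commitment with Different Levels of Detail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many tight unit commitment (UC) formulations treat ramping up and ramping down separately. Elgersma et al. proved that this loses nothing for one unit and two periods. We study the loss for one unit over longer horizons, when both one-sided convex hulls are included completely. The *gap* is the worst-case factor by which the output above the minimum must be reduced, at a fixed fractional commitment, to reach the true convex hull. Suppose that the start-up and shut-down capabilities both exceed the minimum output by $S>0$, that both ramp limits are at least $S$, and that the output range is $KS$. For the 3bin model with a minimum up time of at least two, the gap is exactly $(K+1)/2$ for every horizon of three or more periods. The two-period inequalities already achieve this value. If the minimum up time is one and both ramp limits equal $S$, the gap is of order $\sqrt K$ for horizons of at least $\sqrt K+2$ periods. For the corresponding 1bin model, without minimum up and down times, the supremum of the gap over all $K$ and all horizons is exactly $1/(1-\sin\theta)\approx3.0638$, where $\theta=\cos\theta$.

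## Nomenclature

*Parameters:*

- $T$: number of periods, indexed by $t=1,\dots,T$
- $\underline P,\overline P$: minimum and maximum output, with range $C=\overline P-\underline P$
- $S$: start-up and shut-down capability above $\underline P$, with $K=C/S$
- $R^{\rm up},R^{\rm dn}$: ramp limits
- $T^{\rm up},T^{\rm dn}$: minimum up and down times

*Variables:*

- $u_t,v_t,w_t$: commitment, start-up and shut-down
- $q_t$: output above the minimum, with $\Delta q_t=q_t-q_{t-1}$

*Constants:*

- $\theta=0.73908\ldots$: the solution of $\theta=\cos\theta$
- $\alpha=1/(1-\sin\theta)=3.0638\ldots$

## I. Introduction

Unit commitment schedules generators subject to their technical limits. In large planning models it is often solved only as a linear relaxation, and the formulation then determines how much flexibility is wrongly attributed to each unit. Ramping is the main difficulty. Without it, the single-unit convex hull has a description of linear size [3], [10]. With it, exact extended formulations of polynomial size exist [4], [5], but they are much larger.

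A common response is to split the problem. Damcı-Kurt et al. [2] studied the ramp-up and ramp-down polytopes separately. They described both for two periods and found exponentially many inequalities for longer horizons. Elgersma et al. [1] proved that, for two periods, the intersection of the two hulls is the hull of the full problem. They did so both with start-up and shut-down variables (3bin) and without them (1bin). Pan and Guan [6] and Tian et al. [8] obtained the two-period hulls for equal ramp limits.

The equality should not be expected for longer horizons, since facets involving both directions are known [6], [9], [10]. Complete descriptions in the original variables are available for three periods and for special ramp rates [6], [7]. These results do not say how much the split can lose, and we know of no earlier worst-case analysis of it. The answer limits what any family of one-sided inequalities can achieve, including families not yet discovered.

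The contributions of this paper, all for a single unit with equal start-up and shut-down capabilities, are as follows.

1. For the 1bin model with $R^{\rm up}=R^{\rm dn}=S$, the worst-case gap over all $K$ and $T$ is exactly $\alpha$.
2. For the 3bin model with the same ramp limits and $T^{\rm up}=1$, the gap over long horizons is $\Theta(\sqrt K)$.
3. For the 3bin model with $T^{\rm up}\ge2$ and ramp limits of at least $S$, the gap jumps from $1$ at $T=2$ to $(K+1)/2$ for all $T\ge3$. If the minimum up time is long enough, a gap of order $K$ can remain after adding the exact hulls of all windows of a fixed length.

Section II defines the models and the gap. Section III treats the levels of detail in increasing order, and Section IV concludes. The 1bin upper bound is proved in the Appendix.

## II. Background UC Modeling

### A. One-sided and two-sided models

We assume $0<S\le R^{\rm up},R^{\rm dn}\le C$. As in [1], there is no balance constraint and no prescribed initial state. The variables $v_t,w_t$, and all constraints containing them, are defined for $t\ge2$. Sums omit undefined terms.

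---

**Common constraints:** generation limits and minimum up and down times

$$
\begin{gathered}
u_t-u_{t-1}=v_t-w_t,\qquad \sum_{i=t-T^{\rm up}+1}^{t}v_i\le u_t,\qquad \sum_{i=t-T^{\rm dn}+1}^{t}w_i\le 1-u_t,\\
v_t,w_t\ge0,\qquad 0\le q_t\le Cu_t .
\end{gathered}\tag{1}
$$

**Ramping up and start-up capability**

$$
q_t-q_{t-1}\le R^{\rm up}u_t-(R^{\rm up}-S)v_t,\qquad q_t\le Cu_t-(C-S)v_t. \tag{2}
$$

**Ramping down and shut-down capability**

$$
q_{t-1}-q_t\le R^{\rm dn}u_{t-1}-(R^{\rm dn}-S)w_t,\qquad q_{t-1}\le Cu_{t-1}-(C-S)w_t. \tag{3}
$$

---

Constraints (2) and (3) are the two-period inequalities of [1], [2]. Let $\mathcal X^{\rm up}$ consist of the solutions of (1) and (2) with binary $u,v,w$, and define $\mathcal X^{\rm dn}$ likewise from (1) and (3). We compare

$$
\mathcal Q=\operatorname{conv}\mathcal X^{\rm up}\cap\operatorname{conv}\mathcal X^{\rm dn}
\qquad\text{with}\qquad
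\mathcal H=\operatorname{conv}(\mathcal X^{\rm up}\cap\mathcal X^{\rm dn}).
$$

A unit is *symmetric* if $R^{\rm up}=R^{\rm dn}=S$. For such a unit we scale to $S=1$, so that $C=K$. Its 1bin model has only the variables $(u,q)$, with $u$ binary and $0\le q_t\le Ku_t$. Here $\mathcal X^{\rm up}$ adds $\Delta q_t\le1$ and $\mathcal X^{\rm dn}$ adds $\Delta q_t\ge-1$. This is the problem of Model I-E in [1].

### B. Measuring the gap

The 3bin gap is

$$
\Gamma_{\rm II}=\min\{\lambda\ge1:\ (u,v,w,q/\lambda)\in\mathcal H\ \text{ for all }(u,v,w,q)\in\mathcal Q\}.
$$

The 1bin gap $\Gamma_{\rm I}$, and the gap of any other relaxation, are defined in the same way. Note that $\mathcal H$ is closed under scaling $q$ down. The gap is the largest factor by which the relaxation violates a valid inequality with the outputs on the left and all other terms on the right. It is thus a worst-case comparison in the spirit of Goemans [11]. By [1], both gaps equal $1$ for $T=2$.

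Rajan and Takriti [3] proved that every $(u,v,w)$ satisfying the constraints on these variables in (1) is a convex combination of binary solutions. It follows that (1) alone, with ramping omitted entirely, has a gap of at most $K$: give each such solution the output $q_t/(Ku_t)\le S$ whenever it is up.

### C. Linear objectives for a fixed commitment

For $c\in[0,\infty]^T$ with $c_1=c_T=0$, and for $\gamma=(\gamma_2,\dots,\gamma_T)$, put

$$
\langle\gamma,z\rangle=\sum_{t=2}^T\gamma_t\Delta z_t,\qquad
F(c,\gamma)=\max\{\langle\gamma,z\rangle:\ 0\le z\le c,\ |\Delta z_t|\le1\ \forall t\}.
$$

*Step* $t$ joins periods $t-1$ and $t$. A *sign vector* has an entry $\pm1$ for each step. We write $[\cdot]^+=\max\{\cdot,0\}$, use $\wedge,\vee$ for the componentwise minimum and maximum, and set $\infty\cdot0=0$. The following facts are standard. Part (c) is the lattice argument of Topkis [13].

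**Lemma II.1.**

*(a) We have*

$$
F(c,\gamma)=\min_g\ \sum_{t=2}^T|\gamma_t-g_t|+\sum_{t=2}^{T-1}c_t[g_t-g_{t+1}]^+. \tag{4}
$$

*If $z$ and $g$ are optimal and $g_t<g_{t+1}$, then $z_t=0$.*

*(b) Let $\gamma^y_t=\operatorname{sign}(\gamma_t-y)$. Then $F(c,\gamma)\ge\frac12\int F(c,\gamma^y)\,dy$, and $\langle\gamma,z\rangle=\frac12\int\langle\gamma^y,z\rangle\,dy$ whenever $z_1=z_T=0$. If $\gamma$ is a sign vector, then some sign vector attains the minimum in (4).*

*(c) $F$ is nondecreasing and supermodular in $c$. For fixed $e\ge0$, the difference $F(c,\gamma)-F(c\wedge e,\gamma)$ is nondecreasing in $c$.*

*Proof.* Part (a) is LP duality and complementary slackness for the identity $\langle\gamma,z\rangle=\langle\gamma-g,z\rangle+\sum_t(g_t-g_{t+1})z_t$.

For (b), the objective of (4) at $(\gamma,g)$ is half the integral of its values at $(\gamma^y,g^y)$. Likewise, $\gamma_t-\gamma_{t+1}=\frac12\int(\gamma^y_t-\gamma^y_{t+1})\,dy$. If $\gamma$ is a sign vector, then $\gamma^y=\gamma$ for $-1<y<1$, so some $g^y$ is at least as good as $g$.

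For (c), if $z,z'$ are feasible for $c,c'$, then $z\wedge z'$ and $z\vee z'$ are feasible for $c\wedge c'$ and $c\vee c'$, and their sum is $z+z'$. This proves supermodularity. For $c\le c^*$, apply it to $c$ and $c^*\wedge e$ and use monotonicity. ∎

For a fixed sign vector $\varepsilon$ and $U\subseteq\{2,\dots,T-1\}$, we write $f(U)=F(\infty\cdot\mathbf 1_U,\varepsilon)$. Thus $f(U)$ is the least value of $\sum_t|\varepsilon_t-g_t|$ over sign vectors with $g_t\le g_{t+1}$ for all $t\in U$. The level sets of a commitment are denoted by $U_x=\{t:u_t>x\}$.

## III. Gaps of the UC Model Formulations

### A. Level I: 1bin UC models

The equality $\mathcal Q=\mathcal H$ fails for four periods when $K\ge3$. Average the commitments $(1,1,1,0)$ and $(0,1,1,0)$. The outputs $(2,3,1,0)$ and $(0,1,1,0)$ respect the ramp-up limit. The outputs $(2,2,1,0)$ and $(0,2,1,0)$ respect the ramp-down limit. Both pairs average to $q=(1,2,1,0)$, whereas $q_2\le3/2$ in $\mathcal H$ at this commitment. The next theorem determines how large this loss can become.

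**Theorem III.1.** *For a symmetric unit, $\Gamma_{\rm I}\le\alpha$ for all $K$ and $T$, and no smaller constant has this property.*

#### 1) Upper bound

Every point of $\mathcal Q$ satisfies

$$
0\le q_t\le Ku_t,\qquad q_t-q_s\le|t-s|\,u_t\qquad\forall s,t, \tag{5}
$$

since the last inequality is valid for $\mathcal X^{\rm up}$ if $s<t$ and for $\mathcal X^{\rm dn}$ if $s>t$. Proposition A.1 in the Appendix then writes $(u,q/\alpha)$ as an average of feasible schedules.

#### 2) Lower bound

We need a test for membership in both hulls.

**Lemma III.2.** *If $K\ge T$, $u\in[0,1]^T$, $q_1=q_T=0$ and (5) holds, then $(u,q)\in\mathcal Q$.*

*Proof.* For $x\in[0,1]$, let $s_x(t)$ be the largest minimizer of $q_s+x(t-s)$ over $s\le t$, and put $z^x_t=t-s_x(t)\in[0,K]$. Since $s_x(t)\in\{t,s_x(t-1)\}$, we have $\Delta z^x_t\le1$. By (5), $z^x_t=0$ if $u_t\le x$. Hence $(\mathbf 1_{U_x},z^x)\in\mathcal X^{\rm up}$.

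The minimum value is $0$ at $x=0$ and $q_t$ at $x=1$, and its derivative is $z_t^x$ almost everywhere. Thus these schedules average to $(u,q)$. Reversing time gives membership in the other hull. ∎

*Proof of the lower bound in Theorem III.1.* Suppose that $\Gamma_{\rm I}\le\beta$ for all $K$ and $T$.

*Construction.* We build the graph of $q$ from straight segments. A segment $I$ has a duration $|I|$, a *level* $\tau_I$ equal to its absolute slope, and a *label* $\eta_I\in[-1,1]$. We start with one horizontal segment at height $0$ with label $0$.

To *split* $I$, choose $\tau'>\tau_I$. Replace $I$ by a segment of slope $\tau'$ followed by one of slope $-\tau'$, keeping the end points. Give the two new segments labels whose duration-weighted mean is $\eta_I$, and put $m_I=\tau'-\tau_I$. A split never lowers the graph.

Perform finitely many splits with rational data. Then enlarge the graph, keeping its slopes, so that all breakpoints are periods and the steps of each final segment can be given signs $\varepsilon_t$ whose mean is its label. The mean of $\varepsilon$ on every segment $I$, final or split, is then $\eta_I$. Let $u_t$ be the sum of $m_I$ over the split segments that contain $t$ in their interior. Divide all levels and heights by a constant so that $u\le1$, and take $K=T$.

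*Membership in $\mathcal Q$.* Fix $t$ and perform only the splits of segments containing $t$ in their interior. The resulting function is at most $q$, agrees with $q$ at $t$, and has absolute slopes at most $u_t$. Hence $q_t-q_s\le|t-s|u_t$ for all $s$. Taking $s=1$ gives $q_t\le Ku_t$. By Lemma III.2, $(u,q)\in\mathcal Q$, so $(u,q/\beta)\in\mathcal H$.

*A necessary inequality.* A feasible schedule with commitment $\mathbf 1_U$ and output $z$ has $\langle\varepsilon,z\rangle\le f(U)$. Among random sets with marginals $u$, the expectation of a supermodular function is maximized by $U_x$ with $x$ uniform in $[0,1]$ (Lovász [12]). Therefore $\langle\varepsilon,q\rangle\le\beta\int_0^1f(U_x)\,dx$.

The components of $U_x$ are the interiors of the split segments with $\tau_I\le x<\tau_I+m_I$. Choose $g$ equal to the majority sign on each of these segments, and equal to $\varepsilon$ elsewhere. This gives

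$$
\langle\varepsilon,q\rangle-\beta\sum_{I\text{ split}}m_I|I|(1-|\eta_I|)\le0. \tag{6}
$$

Call the left side the *score*. It is a sum of contributions of segments, and it scales linearly with durations and with levels.

*Choice of labels.* Put $h(\varphi)=\sec\varphi+\tan\varphi$. For large $n$, let $\delta=\theta/n$ and $\varphi_j=j\delta$ for $-n\le j\le n$. Choose rationals

$$
0<\zeta_{-n}<\dots<\zeta_n=1,\qquad |\zeta_j-h(\varphi_j)/h(\theta)|\le\delta^2 .
$$

A segment has *type* $j$ if it rises and has label $\zeta_j$, or falls and has label $-\zeta_j$. Let $V_j$ be the supremum of the score of such a segment, per unit of duration and level, over all finite sequences of splits. Reversing time and negating the labels shows that the direction does not matter.

Leaving the segment unsplit gives $V_j\ge\zeta_j$. Splitting the initial segment into two segments of type $j$ and applying (6) gives $V_j\le\beta$.

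A segment of type $j<n$ can be split into one of type $j+1$ in the same direction and one of type $-j$ in the opposite direction. The labels average correctly if the latter takes the fraction

$$
\sigma_j=\frac{\zeta_{j+1}-\zeta_j}{\zeta_{j+1}+\zeta_{-j}}=\frac\delta2h(\varphi_j)+O(\delta^2)
$$

of the duration. Here we used $h'=h\sec\varphi$ and $h(\varphi)+h(-\varphi)=2\sec\varphi$. The end points are preserved if the level is multiplied by $1/(1-2\sigma_j)$. With $\nu_j=\sigma_j/(1-2\sigma_j)$, we obtain

$$
V_j\ge(1+\nu_j)V_{j+1}+\nu_jV_{-j}-2\beta\nu_j(1-\zeta_j). \tag{7}
$$

*Summation.* The function $\pi(\varphi)=\frac12(1+\varphi\sec\varphi)$ is nonnegative on $[-\theta,\theta]$ and satisfies

$$
\pi(-\theta)=0,\qquad\pi(\theta)=1,\qquad2\pi'(\varphi)=h(\varphi)\pi(\varphi)+h(-\varphi)\pi(-\varphi).
$$

Multiply (7) by $\pi(\varphi_j)$ and sum over $-n\le j<n$. For $|j|<n$, the coefficients of $V_j$ on the two sides differ by $O(\delta^2)$. The coefficient of $V_{-n}$ is zero. The value $V_n\ge1$ appears only on the right, with coefficient $1+O(\delta)$. Since $0\le V_j\le\beta$, letting $n\to\infty$ yields

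$$
1\le\beta\int_{-\theta}^{\theta}\pi h\Big(1-\frac{h}{h(\theta)}\Big)d\varphi .
$$

Discarding odd terms and using $\theta=\cos\theta$, we find

$$
\int_{-\theta}^\theta\pi h\,d\varphi=\tfrac12\big[\varphi\sec\varphi\big]_{-\theta}^{\theta}=1,\qquad
\int_{-\theta}^\theta\pi h^2\,d\varphi=\tfrac12\big[\varphi\tan^2\varphi+\tan\varphi\big]_{-\theta}^{\theta}=h(\theta)\sin\theta .
$$

Hence $\beta(1-\sin\theta)\ge1$. ∎

### B. Level II: 3bin UC models

A fractional 3bin point can prescribe both start-ups and shut-downs in the same period. With this additional information, the gap is no longer bounded by a constant.

#### 1) Minimum up time of one

**Lemma III.3.** *Let $A,B$ be nonincreasing functions from a bounded interval to $[1,K]$, and let $\lambda_0=(1+\sqrt K)/2$. Then $\min\{\int A,\int B\}\le\lambda_0\int\min\{A,B\}$.*

*Proof.* Let $\rho_1=\sup A/B$ and $\rho_2=\sup B/A$. The claim is trivial unless both exceed $1$. For any $x,x'$, one of $A(x)/A(x')$ and $B(x')/B(x)$ is at most $1$, and the other is at most $K$. Hence $\rho_1\rho_2\le K$, and so $(\rho_1-1)(\rho_2-1)\le(\sqrt K-1)^2$.

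Split $M=\int\min\{A,B\}$ into its parts $M_1$ over $\{A>B\}$ and $M_2$ over $\{A\le B\}$. Then $\int A\le M+(\rho_1-1)M_1$ and $\int B\le M+(\rho_2-1)M_2$. The smaller of the two excess terms is at most their geometric mean, which is at most $(\sqrt K-1)M/2$. ∎

**Theorem III.4.** *For a symmetric unit with $T^{\rm up}=1$, any $T^{\rm dn}$, and $T\ge\lfloor\sqrt K\rfloor+2$,*

$$
\tfrac12\big(1+\lfloor\sqrt K\rfloor\big)\le\Gamma_{\rm II}\le\alpha\big(1+\sqrt K\big).
$$

*The upper bound holds for every $T$.*

*Proof. Lower bound.* Let $k=\lfloor\sqrt K\rfloor$ and $\mu=1/(1+k+k^2)$. Mix the following three commitments. Each output entry gives the output in period $1+j$, for $1\le j\le k$, followed by the output in all periods after $k+1$.

| Up periods | Weight | Output in $\mathcal X^{\rm up}$ | Output in $\mathcal X^{\rm dn}$ |
|---|---|---|---|
| $2,\dots,k+1$ | $k\mu$ | $j$; then $0$ | $1$; then $0$ |
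| $2,\dots,T$ | $\mu$ | $j$; then $0$ | $j(k+1)-k$; then $k^2$ |
| $k+2,\dots,T$ | $k^2\mu$ | $0$; then $1$ | $0$; then $0$ |

The two output columns have the same mean, so they define a point of $\mathcal Q$. It has $q_{k+1}=k(k+1)\mu$. Since $u_1=0$, the output in period $k+1$ of any point of $\mathcal H$ with this commitment is at most $ku_{k+1}-(k-1)w_{k+2}=2k\mu$. The ratio is $(k+1)/2$.

*Upper bound.* Let $(u,v,w,q)\in\mathcal Q$. Extend $u$ to the grid $\{1,\frac32,2,\dots,T\}$ by $u_{t-1/2}=u_t-v_t=u_{t-1}-w_t$, and take the level sets $U_x$ on this grid. Their components, which we call *runs*, begin and end at integers. Weighted by $dx$, the runs that contain $t$, begin at $t$, and end at $t-1$ have total weights $u_t$, $v_t$, and $w_t$.

Fix an integer $t$. For $x<u_t$, let $[a,b]$ be the run containing $t$. Put $A(x)=\min\{K,t-a+1\}$, or $A(x)=K$ if $a=1$. Put $B(x)=\min\{K,b-t+1\}$, or $B(x)=K$ if $b=T$. Both functions are nonincreasing.

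In a schedule of $\mathcal X^{\rm up}$, the output at $t$ is bounded by the expression defining $A$, evaluated for the schedule's own up interval. Its increase since period $s<t$ is also at most $t-s$. In any decomposition of our point, the schedules that are up throughout $[r,t]$ have weight at most the minimum of $u$ over the grid points of $[r,t]$. The runs attain this weight for all $r$ simultaneously. Therefore

$$
q_t\le\int_0^{u_t}A\,dx,\qquad q_t-q_s\le\int_0^{u_t}\min\{A,t-s\}\,dx\quad(s<t).
$$

The mirrored inequalities hold with $B$. Apply Lemma III.3 to $(\min\{A,t-s\},B)$ for $s<t$, to $(A,\min\{B,s-t\})$ for $s>t$, and to $(A,B)$. Since $q_s\ge0$, we obtain

$$
q_t-q_s\le\lambda_0\int_0^{u_t}\min\{A,B,|t-s|\}\,dx\qquad\forall s\in\{1,\dots,T,\infty\}, \tag{8}
$$

where $q_\infty=0$.

We now extend $q/\lambda_0$ to the grid by McShane's formula [16]. For a grid point $r$, let $c_r(x)$ be the minimum of $K$ and twice the distance from $r$ to the grid points outside $U_x$. Define

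$$
\omega(r,s)=\int_0^1\min\{c_r(x),2|r-s|\}\,dx,\qquad y_r=\min_{s\in\{1,\dots,T,\infty\}}\big(q_s/\lambda_0+\omega(r,s)\big).
$$

At an integer $t$ we have $c_t\ge\min\{A,B\}$, so (8) gives $y_t=q_t/\lambda_0$. Since $c_r\le c_s+2|r-s|$, the function $\omega$ satisfies the triangle inequality. Hence $y_r-y_s\le\omega(r,s)\le2|r-s|u_r$ and $0\le y_r\le Ku_r$. This is (5) with time counted in half periods.

By Proposition A.1, $y=\alpha\int_0^1z^x\,dx$, where $z^x$ vanishes outside $U_x$, lies in $[0,K]$, and changes by at most $1$ per half period. On the integer points of each run, $z^x/2$ therefore respects the generation, ramping, start-up and shut-down limits.

It remains to assemble the runs into schedules. Give each run its average output, and let the run $[a,b]$ occupy the periods $a,\dots,b+T^{\rm dn}$. By (1), the total weight occupying any period is at most $1$. Interval matrices are totally unimodular, so the weight vector is a convex combination of families of runs with disjoint occupied periods. Each family is a feasible schedule. Their mean is $(u,v,w,q/(2\alpha\lambda_0))$. ∎

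#### 2) Minimum up time of two or more

We first give a family of examples. Its smallest member has three periods.

**Proposition III.5.** *Let $m$ be an integer with $1\le m\le K$, $T\ge2m+1$ and $T^{\rm up}\ge2m$. Then $\mathcal Q$ contains a point with the following properties.*

*(a) Its restriction to any $2m$ consecutive periods lies in the full convex hull for those periods.*

*(b) If $(u,v,w,q/\lambda)\in\mathcal H$, then*

$$
\lambda\ge\frac{C+mS}{2S+(m-1)(R^{\rm up}+R^{\rm dn})}.
$$

*Proof.* Let $t=m+1$, $\mu=1/(2+2K)$ and $z_r=S[m-|r-t|]^+$. Mix the following commitments. All outputs not listed are zero.

| Up periods | Weight | Output in $\mathcal X^{\rm up}$ | Output in $\mathcal X^{\rm dn}$ |
|---|---|---|---|
| $r<t+m$ | $\mu$ | $C$ while up | $z_r$ |
| $r>t-m$ | $\mu$ | $z_r$ | $C$ while up |
| $r<t$ | $K\mu$ | $0$ | $S$ for $r\le t-m$ |
| $r>t$ | $K\mu$ | $S$ for $r\ge t+m$ | $0$ |

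Both output columns have mean $q_r=\mu(C+z_r)$, so they define a point of $\mathcal Q$. The first output column can violate (3) only between periods $t+m-1$ and $t+m$. The second can violate (2) only between $t-m$ and $t-m+1$. No window of $2m$ periods contains both transitions, which proves (a).

Now decompose $(u,v,w)$ into feasible schedules in any way. Since $T^{\rm up}\ge2m$, the events $v_{t-m+1}=1$ and $w_{t+m}=1$ are disjoint, and each implies that the unit is up at $t$. Each has weight $\mu$, and $u_t=2\mu$, so together they cover all schedules that are up at $t$. They bound the output at $t$ by $S+(m-1)R^{\rm up}$ and $S+(m-1)R^{\rm dn}$, respectively. Comparing with $q_t=\mu(C+mS)$ proves (b). ∎

For a symmetric unit, the bound in (b) is $(K+m)/(2m)$. For $m\ge2$, the point also satisfies the mixed three-period inequalities of [9], [10] that appear in Model II-E2 of [1]. Thus, if $T^{\rm up}\ge4$ and $T\ge5$, that model has a gap of at least $(K+2)/4$ even after both one-sided hulls are added.

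The example with $m=1$ is a worst case for $\mathcal Q$.

**Theorem III.6.** *Let $T^{\rm up}\ge2$ and $T\ge3$. For any $T^{\rm dn}$ and any $R^{\rm up},R^{\rm dn}\in[S,C]$, both $\mathcal Q$ and the linear system (1)–(3) have a gap of exactly $(K+1)/2$.*

*Proof.* Let $\lambda=(K+1)/2$. Proposition III.5 with $m=1$ gives $\Gamma_{\rm II}\ge\lambda$. It remains to show that $(u,v,w,q/\lambda)\in\mathcal H$ for every solution of (1)–(3).

By [3], $(u,v,w)$ is the mean of a random feasible commitment. Set $v_1=w_{T+1}=0$. Call the unit *interior* at $t$ if it is up at $t$, does not start up at $t$, and does not shut down at $t+1$. This event has probability $\iota_t\ge u_t-v_t-w_{t+1}$.

Put $M=(C+S)/2=\lambda S$ and $N=(C-S)/2$. Averaging the two upper bounds on $q_t$ in (2) and (3) gives $q_t\le Mu_t+N\iota_t$. We can therefore choose $e_t\in[0,N]$ with $e_t\iota_t=[q_t-Mu_t]^+$, taking $e_t=0$ when the right side is zero. Define the random lower bounds

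$$
\begin{aligned}
\ell^-_t&=[M+e_{t-1}-\lambda R^{\rm dn}]^+\,\mathbf 1[\text{interior at }t-1],\\
\ell^+_t&=[M+e_{t+1}-\lambda R^{\rm up}]^+\,\mathbf 1[\text{interior at }t+1],
\end{aligned}
$$

with $\ell^-_1=\ell^+_T=0$. Both are at most $N\le M$, and both vanish when the unit is down at $t$.

We claim that $\mathbb E\ell^-_t\le q_t/2$. Write $e=e_{t-1}$, $\iota=\iota_{t-1}$ and $d=R^{\rm dn}-S\ge0$, so that $\mathbb E\ell^-_t=[e-\lambda d]^+\iota$. If this is positive, then $N\ge e>d$ and $q_{t-1}=Mu_{t-1}+e\iota$. By (3),

$$
q_t\ge q_{t-1}-R^{\rm dn}u_{t-1}=(N-d)u_{t-1}+e\iota\ge(2e-d)\iota\ge2\,\mathbb E\ell^-_t .
$$

The mirrored argument gives $\mathbb E\ell^+_t\le q_t/2$. Thus $\ell_t=\max\{\ell^-_t,\ell^+_t\}$ has mean at most $q_t$.

We now define a random output $z_t$ with mean $q_t$, equal to zero when the unit is down. When the unit is up, there are two cases.

- If $e_t>0$, let $z_t=M+e_t\mathbf 1[\text{interior at }t]$.
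- If $e_t=0$, then $\mathbb E\ell_t\le q_t\le Mu_t$. Let $z_t$ be the convex combination of $\ell_t$ and $M$ that gives mean $q_t$.

In both cases, $\ell_t\le z_t\le M+e_t\mathbf 1[\text{interior at }t]\le C$. If the unit is not interior at $t$, then $z_t\le\lambda S$. If it is interior at $t$, then $z_{t+1}\ge\ell^-_{t+1}\ge z_t-\lambda R^{\rm dn}$ and $z_{t-1}\ge\ell^+_{t-1}\ge z_t-\lambda R^{\rm up}$, whenever these periods exist. Hence $z/\lambda$ is always feasible. ∎

#### 3) Overview of the gaps

**Table I.** Gap of the intersection of the two one-sided convex hulls

| Model | Conditions | Gap | Proven by |
|---|---|---|---|
| 1bin and 3bin | $T=2$ | $1$ | [1]; see also [6], [8] |
| 1bin | symmetric; supremum over $K,T$ | $\alpha\approx3.0638$ | Theorem III.1 |
| 3bin, $T^{\rm up}=1$ | symmetric; $T\ge\lfloor\sqrt K\rfloor+2$ | $\Theta(\sqrt K)$ | Theorem III.4 |
| 3bin, $T^{\rm up}\ge2$ | $T\ge3$ | $(K+1)/2$ | Theorem III.6 |

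### C. Extension to investment UC problems

With the binary investment variable of [1], a set of schedules $\mathcal X$ becomes $\{0\}\cup(\{1\}\times\mathcal X)$. Its hull consists of the points $(u^{\rm inv},u^{\rm inv}x)$ with $0\le u^{\rm inv}\le1$ and $x\in\operatorname{conv}\mathcal X$. For each fixed $u^{\rm inv}>0$, the sets $\mathcal Q$ and $\mathcal H$ are scaled by the same factor. All gaps in Table I are therefore unchanged.

## IV. Conclusion

The two-period theorem of [1] does not extend to longer horizons, and the size of the failure depends on the level of detail. For symmetric 1bin units, it survives up to the sharp factor $\alpha$. For 3bin units, no constant factor suffices. With a minimum up time of at least two, all multi-period one-sided inequalities together have the same worst-case gap as the two-period inequalities. Improving that gap requires inequalities that use both directions, and Proposition III.5 shows that these may have to span many periods.

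These results concern worst-case output at a fixed fractional commitment, and do not predict cost gaps on typical systems. We have not determined the leading constant in Theorem III.4, or the gaps for unequal start-up and shut-down capabilities.

## Appendix

### A. Proof of the 1bin upper bound

The following decomposition is in the spirit of the K-divisibility theorem of Brudnyi and Krugljak [14]. Proving a sharp inequality through a special auxiliary function is Burkholder's method [15]. We use no theorem from either source.

**Proposition A.1.** *If $u\in[0,1]^T$ and $q$ satisfy (5), then $q=\alpha\int_0^1z^x\,dx$ for vectors with $0\le z^x\le K\mathbf 1_{U_x}$ and $|\Delta z^x_t|\le1$.*

We may assume $u_1=u_T=q_1=q_T=0$. To arrange this, extend each end of the horizon by $\lceil K\rceil$ periods with constant $q$, and then by $\lceil K\rceil$ periods in which $q$ falls linearly to zero, all with $u=1$. Finish with one period in which $u=q=0$. This preserves (5), and a decomposition of the extension restricts to one of the original point.

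For $\kappa\in[-1,1]$ and $\varepsilon=\pm1$, put $\varphi=\theta\kappa$ and

$$
W(\kappa,\varepsilon)=\alpha(1-\varepsilon\sin\varphi)-\frac{\cos\varphi}{\theta},\qquad
\xi(\kappa,\varepsilon)=-\frac{\partial W}{\partial\kappa}=\alpha\theta\varepsilon\cos\varphi-\sin\varphi .
$$

For $g=\pm1$, these functions satisfy

$$
W(g,\varepsilon)=(\alpha-1)|\varepsilon-g|, \tag{9}
$$

$$
\alpha|\varepsilon-g|-W(\kappa,\varepsilon)=\frac{1-g\sin\varphi}{\theta\cos\varphi}\,\big(1-g\,\xi(\kappa,\varepsilon)\big), \tag{10}
$$

$$
W(\kappa,\varepsilon)\ge|\varepsilon-\kappa|. \tag{11}
$$

Identities (9) and (10) follow by expansion, using $|\varepsilon-g|=1-\varepsilon g$, $\cos\theta=\theta$ and $\alpha\sin\theta=\alpha-1$. For (11), note that $\alpha\theta=h(\theta)\ge h(\varphi)$, so $\xi(\kappa,1)\ge1$. Now use $W(1,1)=0$ and $W(\kappa,-1)=W(-\kappa,1)$.

The first step leaves the maximum output aside. Below, $(a,b)$ denotes the set of periods strictly between $a$ and $b$.

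**Lemma A.2.** *For every sign vector $\varepsilon$, all periods $a\le b$ and all $\tau\in[0,1]$,*

$$
\sum_{t=a+1}^b\varepsilon_t\Delta q_t\le q_a+q_b-2\min_{a\le t\le b}q_t+(\alpha-1)\tau f\big((a,b)\big)+\alpha\int_\tau^1f\big(U_x\cap(a,b)\big)\,dx .
$$

*Proof.* We may assume $a<b$ and, by continuity, $\tau>0$. For $x\in(0,1]$, put

$$
G^x_t=\min_{a\le s\le b}\big(q_s+x|t-s|\big).
$$

Then $G^x$ is nondecreasing in $x$, and $|\Delta G^x_t|\le x$. By (5), $G^x_t=q_t$ whenever $u_t\le x$. Define

$$
\Phi(x)=\min_\kappa\ \sum_{t=a+1}^b\big(\kappa_t\Delta G^x_t+xW(\kappa_t,\varepsilon_t)\big)-G^x_a-G^x_b, \tag{12}
$$

where $\kappa_t\in[-1,1]$ and $\kappa_t\le\kappa_{t+1}$ for all $t\in U_x\cap(a,b)$.

We claim that every minimizer satisfies

$$
\sum_{t=a+1}^bW(\kappa_t,\varepsilon_t)\le\alpha f\big(U_x\cap(a,b)\big). \tag{13}
$$

Let $g$ be a sign vector attaining $f(U_x\cap(a,b))$. Divide the steps into blocks by joining steps $t$ and $t+1$ whenever $t\in U_x\cap(a,b)$ and $\kappa_t=\kappa_{t+1}$. On each block, $g=-1$ on an initial part and $g=1$ on the remaining part. Let $J$ be one such part, and write $g$ and $\kappa$ for the constant values on $J$.

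If $\kappa=g$, then (9) gives $\sum_JW\le\alpha\sum_J|\varepsilon_t-g|$. Otherwise, moving $\kappa$ slightly in direction $g$ on $J$ is feasible. Optimality gives $g\sum_J(\Delta G^x_t-x\,\xi(\kappa,\varepsilon_t))\ge0$, and hence $\sum_J(1-g\,\xi(\kappa,\varepsilon_t))\ge0$. The first factor on the right of (10) is positive and constant on $J$, so again $\sum_JW\le\alpha\sum_J|\varepsilon_t-g|$. Summing over all parts proves (13).

A minimizer at $x$ remains feasible at any $x'>x$. In (12), the coefficient of $G^x_t$ can be positive only if $u_t\le x$, and then $G^{x'}_t=G^x_t$. Therefore

$$
\Phi(x')\le\Phi(x)+(x'-x)\,\alpha f\big(U_x\cap(a,b)\big).
$$

The set $U_x$ is piecewise constant and right-continuous in $x$. Applying the last inequality between consecutive breakpoints gives

$$
\Phi(1)\le\Phi(\tau)+\alpha\int_\tau^1f\big(U_x\cap(a,b)\big)\,dx .
$$

Since $G^1=q$ and $|\Delta q_t|\le1$, inequality (11) gives $\Phi(1)\ge\sum_t\varepsilon_t\Delta q_t-q_a-q_b$.

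Finally, evaluate (12) at $x=\tau$ with a sign vector attaining $f((a,b))$. It is nondecreasing on the steps $a+1,\dots,b$, so the coefficients of the $G^\tau_t$ are nonpositive and sum to $-2$. With (9), this gives

$$
\Phi(\tau)\le-2\min_{a\le t\le b}q_t+(\alpha-1)\tau f\big((a,b)\big).
$$

Combining the three bounds proves the lemma. ∎

*Proof of Proposition A.1.* The vectors of the required form make up a polytope. Every linear functional on $\{z:z_1=z_T=0\}$ has the form $\langle\gamma,\cdot\rangle$. By separation and Lemma II.1(b), it suffices to prove

$$
\langle\varepsilon,q\rangle\le\alpha\int_0^1F(K\mathbf 1_{U_x},\varepsilon)\,dx \tag{14}
$$

for all sign vectors $\varepsilon$. Let $c^*=K\mathbf 1_{(1,T)}$, and let $g$ be a sign vector attaining (4) for $(c^*,\varepsilon)$. We use induction on the number of *descents* of $g$, that is, periods with $g_t>g_{t+1}$.

*At least two descents.* Between two descents there is a period $s$ with $g_s=-1$ and $g_{s+1}=1$. Form $\varepsilon',g'$ by replacing the entries of $\varepsilon,g$ on the steps after $s$ by $1$. Form $\varepsilon'',g''$ by doing so on the steps up to $s$. Then $\langle\varepsilon,z\rangle=\langle\varepsilon',z\rangle+\langle\varepsilon'',z\rangle$ whenever $z_1=z_T=0$. The two values of the objective in (4) also add up to $F(c^*,\varepsilon)$.

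It follows that $g'$ and $g''$ are optimal for $\varepsilon'$ and $\varepsilon''$, and that a maximizer $z$ for $(c^*,\varepsilon)$ is a maximizer for both. By Lemma II.1(a), $z_s=0$. Thus imposing $z_s=0$ costs nothing for $\varepsilon'$ or $\varepsilon''$ at $c^*$. By Lemma II.1(c), it costs nothing at any $c\le c^*$. Joining two such maximizers at $s$ gives

$$
F(c,\varepsilon')+F(c,\varepsilon'')\le F(c,\varepsilon)\qquad\forall c\le c^* .
$$

Both $g'$ and $g''$ have fewer descents than $g$, so (14) follows by induction.

*At most one descent.* Choose $t^*\in(1,T)$ such that $g$ has no descent elsewhere. By (4), removing the bounds $z_t\le K$ for $t\ne t^*$ does not increase $F(c^*,\varepsilon)$. By Lemma II.1(c), it does not increase $F(K\mathbf 1_U,\varepsilon)$ for any $U\subseteq(1,T)$. An optimal sign vector for this relaxed problem either pays $2K$ for a descent at $t^*$ or has no descent in $U$. Hence

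$$
F(K\mathbf 1_U,\varepsilon)\ge\min\big\{f(U),\ 2K+f(U\setminus\{t^*\})\big\}. \tag{15}
$$

By Lemma II.1(c), $d(U)=f(U)-f(U\setminus\{t^*\})$ is nondecreasing in $U$. Let $\tau$ be the smallest $x\in[0,1]$ with $d(U_x)\le2K$. Let $a\le t^*\le b$ be the periods nearest to $t^*$ on either side with $q_a,q_b\le K\tau$, possibly $a=b=t^*$. Put $I=(a,b)$.

On $I$ we have $q_t>K\tau$, so $I\subseteq U_\tau$ by (5). Consequently,

$$
f(I)\le2K+f(I\setminus\{t^*\}). \tag{16}
$$

Apply Lemma A.2 with parameter $0$ on $[1,a]$ and $[b,T]$, and with parameter $\tau$ on $[a,b]$. The terms involving $q$ on the right add up to $2\max\{q_a,q_b\}\le2K\tau$. With $o_x=f(U_x\cap(1,a))+f(U_x\cap(b,T))$, we obtain

$$
\langle\varepsilon,q\rangle\le\int_0^\tau\big(\alpha o_x+2K+(\alpha-1)f(I)\big)\,dx+\alpha\int_\tau^1\big(o_x+f(U_x\cap I)\big)\,dx .
$$

The function $f$ is nondecreasing, and it is superadditive on disjoint sets because it is supermodular with $f(\emptyset)=0$. For $x\ge\tau$ we have $d(U_x)\le2K$, so (15) gives

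$$
o_x+f(U_x\cap I)\le f(U_x)\le F(K\mathbf 1_{U_x},\varepsilon).
$$

For $x<\tau$ we have $d(U_x)>2K$ and $I\subseteq U_x$. By (16) and (15), the first integrand is at most

$$
\alpha\big(o_x+2K+f(I\setminus\{t^*\})\big)\le\alpha\big(2K+f(U_x\setminus\{t^*\})\big)\le\alpha F(K\mathbf 1_{U_x},\varepsilon).
$$

This proves (14). ∎
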